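# On the Convergence of P2P Gradient Exchange and the Complexity of D-Stability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In peer-to-peer (P2P) learning by gradient exchange, as in the P3 algorithm, each device computes one gradient per round at its own model. It then steps along a weighted average of this gradient and those of its neighbors. We ask which weights make this process converge whatever the data. We consider synchronous rounds, fixed and possibly asymmetric weights, and no gradient filtering. For $n$ peers, the answer changes when the model dimension $d$ is of order $\sqrt n$. If $d\ge\sqrt{8n}$, convergence for all smooth strongly convex losses is equivalent to convergence for quadratic ones. It is then decided by an eigenvalue test and one semidefinite feasibility problem. If $d\le\max\{1,\sqrt n/26\}$, deciding convergence for all strongly convex quadratic losses is $\forall\mathbb R$-complete, and hence coNP-hard. The case $d=1$ is the D-stability problem of matrix theory, which dates from the 1950s, so we also determine the complexity of that problem.

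## CCS CONCEPTS

• **Computing methodologies → Machine learning**; • **Theory of computation → Problems, reductions and completeness**.

## KEYWORDS

Personalized models, gradient exchange, D-stability, existential theory of the reals.

## 1 INTRODUCTION

Gradient computations drain the batteries of mobile devices. The P3 algorithm of Basmadjian et al. [1] uses few of them. Every peer keeps a personal model, computes one gradient at that model, and sends it to its neighbors. No peer evaluates the model of another, and models are never averaged.

Consequently, a peer follows gradients of other losses, taken at other points. The influence between two peers may also be one-sided. A P3 peer proceeds once enough gradients have arrived, so it may always use a neighbor that never uses it. Such feedback loops can oscillate, even when every loss is a least-squares loss and the step size is tiny.

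Which collaboration weights guarantee convergence, whatever data the peers hold? This question contains an old one. For one-parameter least-squares models, it asks whether the weight matrix stays stable after multiplication by any positive diagonal matrix. This property is *D-stability*, which arose in economics in the 1950s [2, 3]. Explicit criteria are known for small orders and for special patterns, and a general characterization is a long-standing problem [4]. To our knowledge, its computational complexity had not been determined.

Our contributions, for synchronous and unfiltered exchange with fixed weights, are the following:

- We characterize the weights that converge for all smooth strongly convex losses in dimension $d\ge\sqrt{8n}$ (Theorem 1). They also tolerate small perturbations exactly when they are diagonally stable, which gives a rate for stochastic non-convex training (Theorem 2).
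- We prove that deciding convergence for all strongly convex quadratic losses is $\forall\mathbb R$-complete when $d\le\max\{1,\sqrt n/26\}$. In particular, **D-stability is $\forall\mathbb R$-complete** (Theorem 3).
- We show, without complexity assumptions, that the order $\sqrt n$ is exact for quadratic losses (Theorem 4).
- We show that for $d=1$ the problem remains coNP-hard over all smooth strongly convex losses (Theorem 5).

Section 2 gives the setting. Sections 3 and 4 treat large and small models. Section 5 reviews earlier work, and Section 6 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES

Peers are indexed by $j,k\in[n]$, and $i$ is the imaginary unit. We write $\langle x,y\rangle=\sum_l x_l\bar y_l$, and $|x|$ for the Euclidean norm. A matrix $A\in\mathbb R^{n\times n}$ acts on tuples of vectors by $(Az)_j=\sum_kA_{jk}z_k$. A matrix is *stable* if all its eigenvalues have positive real part. The all-ones matrix is $J$.

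### 2.1 Problem Setting

Peer $j$ holds a loss $F_j:\mathbb R^d\to\mathbb R$ and a model $w_j$. Gradient exchange with step size $\gamma$ is the iteration

$$w_j^{t+1}=w_j^t-\gamma\sum_k A_{jk}\nabla F_k(w_k^t).\tag{1}$$

The initial models are arbitrary, so they may come from local pre-training.

A *P3 matrix* has the form $A=\mu I+(1-\mu)W$. Here $\mu\in(0,1)$ is the personalization parameter, and $W$ is nonnegative, with zero diagonal and unit row sums. We do not require $W$ to be symmetric.

For strongly convex losses, let $w^*$ be the tuple of their minimizers. If $A$ is invertible, $w^*$ is the only fixed point of (1).

### 2.2 Safe Weights

**Definition 1.** A real $n\times n$ matrix $A$ is:

- *$d$-safe* if, for all strongly convex quadratic losses on $\mathbb R^d$, (1) converges to $w^*$ from every starting point once $\gamma$ is small enough;
- *robustly $d$-safe* if all real matrices in a neighborhood of $A$ are $d$-safe;
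- *universally $d$-safe* if, for all $0<\alpha\le L$, there are $\gamma_0,c,C>0$ such that
$$|w^t-w^*|\le Ce^{-c\gamma t}|w^0-w^*|\tag{2}$$
for all $\alpha$-strongly convex, $L$-smooth losses on $\mathbb R^d$ and all $\gamma\le\gamma_0$.

For quadratic losses with Hessians $H_j$, let $H=\operatorname{diag}(H_1,\dots,H_n)$. Each round multiplies the error by $I-\gamma AH$. Thus $A$ is $d$-safe if and only if $AH$ is stable for all real symmetric positive definite $d\times d$ blocks $H_j$. When $AH$ is not stable, no step size works.

In particular, 1-safety is exactly D-stability. Padding the Hessians with identity blocks shows that $d$-safety implies safety in all lower dimensions.

We will often use the following sufficient condition.

**Lemma 1.** *If $\max_j\operatorname{Re}\langle(Az)_j,z_j\rangle>0$ for every nonzero $z\in(\mathbb C^d)^n$, then $A$ is robustly $d$-safe.*

### 2.3 Complexity Classes

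The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

An instance of ETR-INV is a list of equations of the forms $x=1$, $x+y=z$ and $xy=1$. Deciding whether it has a solution with all variables in $[1/2,2]$ is $\exists\mathbb R$-complete [5].

## 3 LARGE MODELS AND THEIR THEORETICAL GUARANTEES

In this section, we identify the obstruction to convergence and show that it can be found by semidefinite programming.

### 3.1 Resonances

**Definition 2.** A *resonance* of $A$ is a nonzero Hermitian matrix $X\succeq0$ such that, for every $j$,

$$(AX)_{jj}\in i\,\mathbb R_{>0}\qquad\text{or}\qquad X_{jj}=(AXA^\top)_{jj}=0 .$$

Write $s_j=X_{jj}+(AXA^\top)_{jj}$. A resonance exists exactly when the following semidefinite system in $X$ and real variables $\beta_j,\theta$ is feasible:

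$$X\succeq0,\quad \operatorname{tr}X=1,\quad (AX)_{jj}=i\beta_j,\quad \begin{pmatrix}\beta_j&s_j\\ s_j&\theta\end{pmatrix}\succeq0\quad(j\in[n]).\tag{3}$$

Indeed, $\beta_j=0$ forces $s_j=0$, while $\beta_j>0$ allows any $s_j$ once $\theta$ is large.

### 3.2 Convergence Analysis

We first show that a resonance makes some least-squares problem oscillate.

**Lemma 2.** *If $A$ has a resonance and $d\ge\sqrt{8n}$, then $A$ is not $d$-safe.*

Next, we show that without a resonance, no convex losses can sustain long oscillations. We translate each loss so that $w^*=0$ and $F_j(0)=0$, and consider the flow

$$\dot w=-Ag,\qquad g_j=\nabla F_j(w_j).\tag{4}$$

**Lemma 3.** *Let $A$ be invertible and have no resonance. There is $C_0=C_0(A,\alpha,L)$ such that, in every dimension and for all $\alpha$-strongly convex, $L$-smooth losses, every square-integrable solution of (4) satisfies*
$$\int_0^\infty|w(t)|^2dt\le C_0|w(0)|^2 .$$

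These two lemmas lead to the characterization.

**Theorem 1 (exact criterion).** *Let $A$ be a real $n\times n$ matrix and let $d\ge\sqrt{8n}$. The following are equivalent:*

*(a) $A$ is $d$-safe.*

*(b) $A$ is universally safe in every dimension, with constants independent of the dimension.*

*(c) $A$ is stable and (3) is infeasible.*

The criterion simplifies if the weights must tolerate small errors. Recall that $A$ is *diagonally stable* if $PA+A^\top P\succ0$ for some positive diagonal matrix $P$.

**Theorem 2 (robust criterion).** *For $d\ge\sqrt{8n}$, a real matrix $A$ is robustly $d$-safe if and only if it is diagonally stable.*

*In that case, let $PA+A^\top P\succeq2\lambda I$ with $P$ positive diagonal and $\lambda>0$. Let the losses be $L$-smooth and bounded below, but possibly non-convex. Run (1) with unbiased stochastic gradients of variance at most $s^2$, drawn independently. If $\gamma\le\lambda/(L\|A^\top PA\|)$, then*

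$$\frac1T\sum_{t<T}\sum_j\mathbb E|\nabla F_j(w_j^t)|^2\le\frac{2\sum_jP_{jj}\,(F_j(w^0_j)-\inf F_j)}{\gamma\lambda T}+\frac{\gamma Ls^2\operatorname{tr}(A^\top PA)}{\lambda}.$$

The sufficiency of diagonal stability is classical, and the rate follows from the usual descent argument. The new part is necessity. For large models, robust safety is possible only when a fixed weighted sum of the losses decreases along the flow.

**Personalization degree.** Diagonal stability is an open condition, and it survives positive scaling and adding a positive multiple of $I$. So for $d\ge\sqrt{8n}$, each $W$ has a threshold $\mu^*(W)$ such that its P3 matrix is robustly safe exactly when $\mu>\mu^*(W)$.

We always have $\mu^*(W)\le1/2$, by Lemma 1 applied at an index that maximizes $|z_j|$. Equality holds on bipartite networks, where $W$ has the eigenvalue $-1$. The value $0.5$ that was tuned empirically in [1] is therefore the worst-case threshold.

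**Remark 1.** P3 also discards gradients that are far from the peer's own. With exact gradients and any positive threshold, this filter accepts everything near $w^*$. So it cannot make $w^*$ asymptotically stable when $AH$ is not stable. Our global convergence guarantees concern the unfiltered iteration.

## 4 SMALL MODELS AND THEIR COMPLEXITY

In this section, we build networks that oscillate exactly when a given geometric problem has a solution.

### 4.1 Methodology

Let $V\subseteq\mathbb R^q\times\mathbb R^q$ be a rational subspace. We write its elements as $(a,b)$ and call $(a_l,b_l)$ the $l$-th *pair*. Let $K$ be the orthogonal projector onto $V^\perp$, and let $S(a,b)=(b,-a)$. Define

$$A_0=S+K,\qquad A_1=\begin{pmatrix}A_0&0\\0&A_0\end{pmatrix}+2J .$$

The skew-symmetric part $S$ turns each pair into an oscillator, and $K$ damps every motion whose gradients leave $V$. The term $2J$ makes the weights nonnegative. It has no effect when the two copies move in opposite directions.

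The entries of $A_1$ lie in $[0,4]$, and its diagonal entries are at least 2. Let $R$ be the inverse of its diagonal part. Then $RA_1$ has unit diagonal, and its off-diagonal row sums are at most $8q$. For any $n\ge12q+2$, we add $n-4q$ *auxiliary* peers to these $4q$ *main* peers and set

$$A(V)=\mu\begin{pmatrix}RA_1&E\\0&B\end{pmatrix},\qquad B=I+\frac{8q\,(J-I)}{n-4q-1},\qquad \mu=\frac1{1+8q}.$$

Here $E\ge0$ is supported on its first column and brings every off-diagonal row sum up to $8q$. The matrix $B$ is symmetric positive definite, since $n-4q-1>8q$. So $A(V)$ is a rational P3 matrix, computable in polynomial time.

**Lemma 4.** *The following hold for every $d$.*

*(a) Suppose some nonzero $(a,b)\in V\otimes\mathbb C^d$ satisfies $b_l=iM_la_l$ for all $l$, with real symmetric $M_l\succ0$. Then $A(V)$ is not $d$-safe.*

*(b) Suppose no nonzero $(a,b)\in V\otimes\mathbb C^d$ satisfies $\operatorname{Re}\langle a_l,b_l\rangle=0$ for all $l$. Then $A(V)$ is robustly $d$-safe.*

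We next describe a class of problems for which one of these two cases always applies. A *norm system* is a list of $m$ equations $|u_r(\xi)|=|v_r(\xi)|$ in a tuple $\xi$ of unknown vectors. Each $u_r$ and $v_r$ is a rational linear combination of the unknowns, and we require that they all vanish only at $\xi=0$.

**Lemma 5.** *Given a norm system and $n\ge108m+2$, one can compute an $n\times n$ P3 matrix $A$, in time polynomial in $n$ and the size of the system, with the following property for every $d$. If the system has a nonzero solution with vectors in $\mathbb R^{2d}$, then $A$ is not $d$-safe. Otherwise, $A$ is robustly $d$-safe.*

### 4.2 Hardness Results

Our main theorem follows by expressing real arithmetic with norm equations.

**Theorem 3 (completeness).** *Let $d(n)$ be an integer computable in time polynomial in $n$, with $1\le d(n)\le\max\{1,\sqrt n/26\}$. Deciding whether a rational $n\times n$ matrix is $d(n)$-safe is $\forall\mathbb R$-complete, and deciding whether it is robustly $d(n)$-safe is $\forall\mathbb R$-hard. Both statements remain true for P3 matrices.*

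*In particular, deciding D-stability is $\forall\mathbb R$-complete, even for row-stochastic matrices with constant diagonal.*

Hence D-stability has no polynomial-time criterion unless P = NP. Unless NP = coNP, it has no complete system of short, efficiently checkable certificates either.

The same construction shows that the dimension in Theorem 1 is optimal up to a constant factor.

**Theorem 4 (dimension hierarchy).** *For all $d\ge1$ and $n\ge676d^2$, some $n\times n$ P3 matrix is robustly $d$-safe but not $(d+1)$-safe.*

Finally, in dimension one the hardness does not depend on restricting the losses to quadratics.

**Theorem 5 (scalar convex losses).** *Deciding whether a rational P3 matrix is universally 1-safe is coNP-hard. This holds even under the promise that the matrix is either universally 1-safe or not 1-safe.*

## 5 RELATED WORK

Other personalized methods exchange models [6], or have clients evaluate gradients at one another's models [7]. P3 [1] needs neither. Its convergence theorem requires $2(1+N-\rho)<1$, where $\rho$ and $N$ bound the alignment and the second moment of the gradient estimates. For a cost with unbounded gradients, those bounds force $N\ge\max(\rho,0)^2$, and the condition fails. That theorem therefore does not cover strongly convex losses.

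D-stability is surveyed in [4]. Criteria are known for orders three [8] and four [9], and for tridiagonal matrices [10]. The last of these works uses semidefinite Lyapunov inequalities, as our Lemma 4 does. Chen, Fan and Yu [11] expressed D-stability through a structured singular value, a quantity that is NP-hard to compute in general [12]. This suggests that D-stability is hard, but a reduction in that direction does not prove it. Recognizing P-matrices is coNP-complete [13], and the sign conditions in our proof of Theorem 5 are of the same kind. Distance constraints are a known source of $\exists\mathbb R$-hardness [14].

Weighted sums of losses are classical Lyapunov functions for (4), going back to Persidskii [15]. The dual description of diagonal stability is from [16]. Hartfiel [17] showed that the interior of the D-stable matrices is strictly larger than the set of diagonally stable ones. Theorems 2 and 4 show that this gap closes at block size $\Theta(\sqrt n)$.

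The proof of Theorem 1 borrows three known tools: Popov and Zames–Falb multipliers [18], the homotopy method for integral quadratic constraints [19], and semidefinite rank reduction [20]. Kharitenko and Scherer [21] proved that multiplier tests for Lur'e systems become exact when the dimension of the nonlinearity is unrestricted. For gradient exchange, we obtain a finite test, quadratic worst cases, and the order of the dimension that is needed.

## 6 CONCLUSION

For synchronous, unfiltered gradient exchange with fixed weights, the difficulty of certifying convergence depends on the size of the model. From $\sqrt{8n}$ parameters on, there is an exact semidefinite criterion that covers all smooth strongly convex losses. For 100 peers, 29 parameters are enough. Up to $\sqrt n/26$ parameters, the problem for quadratic losses is as hard as the universal theory of the reals, and so is D-stability.

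Three questions remain open: the complexity of universal safety for $1<d\ll\sqrt n$, whether hardness persists when every peer weights its neighbors equally, and global convergence with the filter switched on.

## REFERENCES

[1] R. Basmadjian, K. Boubouh, A. Boussetta, R. Guerraoui, and A. Maurer, "On the advantages of P2P ML on mobile devices," in *ACM e-Energy*, 2022.

[2] A. C. Enthoven and K. J. Arrow, "A theorem on expectations and the stability of equilibrium," *Econometrica*, vol. 24, 1956.

[3] K. J. Arrow and M. McManus, "A note on dynamic stability," *Econometrica*, vol. 26, 1958.

[4] O. Y. Kushel, "Unifying matrix stability concepts with a view to applications," *SIAM Review*, vol. 61, 2019.

[5] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," in *STOC*, 2018.

[6] P. Vanhaesebrouck, A. Bellet, and M. Tommasi, "Decentralized collaborative learning of personalized models over networks," in *AISTATS*, 2017.

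[7] M. Werner, L. He, M. Jordan, M. Jaggi, and S. P. Karimireddy, "Provably personalized and robust federated learning," arXiv:2306.08393, 2023.

[8] B. E. Cain, "Real, 3×3, D-stable matrices," *J. Res. Nat. Bur. Standards*, vol. 80B, 1976.

[9] G. V. Kanovei and D. O. Logofet, "D-stability of 4-by-4 matrices," *Comput. Math. Math. Phys.*, vol. 38, 1998.

[10] D. Carlson, B. N. Datta, and C. R. Johnson, "A semi-definite Lyapunov theorem and the characterization of tridiagonal D-stable matrices," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[11] J. Chen, M. K. H. Fan, and C.-C. Yu, "On D-stability and structured singular values," *Systems & Control Letters*, vol. 24, 1995.

[12] R. D. Braatz, P. M. Young, J. C. Doyle, and M. Morari, "Computational complexity of μ calculation," *IEEE Trans. Automatic Control*, vol. 39, 1994.

[13] G. E. Coxson, "The P-matrix problem is co-NP-complete," *Mathematical Programming*, vol. 64, 1994.

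[14] M. Schaefer, "Realizability of graphs and linkages," in *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

[15] E. Kaszkurewicz and A. Bhaya, *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

[16] G. P. Barker, A. Berman, and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear and Multilinear Algebra*, vol. 5, 1978.

[17] D. J. Hartfiel, "Concerning the interior of the D-stable matrices," *Linear Algebra Appl.*, vol. 30, 1980.

[18] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[19] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[20] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

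[21] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv preprint, 2022.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Lemma 1

The hypothesis is homogeneous in $z$. By compactness of the unit sphere, it persists under small perturbations of $A$. So it suffices to prove that it implies $d$-safety.

Let $AHx=\lambda x$ with $x\ne0$, and put $z=Hx$. Then $\operatorname{Re}\langle(Az)_j,z_j\rangle=(\operatorname{Re}\lambda)\langle x_j,H_jx_j\rangle$. This is positive for some $j$, so $\operatorname{Re}\lambda>0$. □

### A.2 Proof of Lemma 2

Take a resonance $X=ZZ^*$ of minimal rank $r$, with $Z\in\mathbb C^{n\times r}$. Since $X\neq0$, some $(AX)_{jj}$ is nonzero.

Suppose that $r^2>2n$. The conditions $(AZYZ^*)_{jj}=0$ are $2n$ real linear equations, so they have a nonzero Hermitian solution $Y$. Scale $Y$ so that an eigenvalue of largest modulus equals $-1$.

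Then $X'=Z(I+Y)Z^*\succeq0$ has smaller rank, and $AX'$ has the same diagonal as $AX$. In particular $X'\ne0$. If $X_{jj}=(AXA^\top)_{jj}=0$, then the $j$-th rows of $Z$ and $AZ$ vanish, so these equalities also hold for $X'$. Thus $X'$ is a resonance, a contradiction. Hence $2r\le\sqrt{8n}$.

Let $z_j\in\mathbb C^r$ be the rows of $Z$, and let $v=-iAz$. For each $j$, either $v_j=z_j=0$ or $\beta_j:=z_j^*v_j>0$. In the first case take $H_j=I$. In the second, take

$$H_j=\frac{z_jz_j^*}{\beta_j}+I-\frac{v_jv_j^*}{|v_j|^2}.$$

In both cases $H_j$ is Hermitian positive definite and $H_jv_j=z_j$. Therefore $AHv=iv$ and $(AH)^2v=-v$, with $v\neq0$.

Identify $\mathbb C^r$ with $\mathbb R^{2r}$. The $H_j$ become real symmetric positive definite, and $AH$ has the eigenvalues $\pm i$. So $A$ is not $2r$-safe, and hence not $d$-safe. □

### A.3 Proof of Lemma 3

Suppose not. Then there is a sequence of dimensions, losses and square-integrable solutions along which $|w(0)|^2/\int_0^\infty|w|^2\to0$. We will extract a resonance from it. Below, $\|\cdot\|$ denotes the $L^2(\mathbb R)$ norm of a function, and the constants in $O(\cdot)$ depend only on $A,\alpha,L$.

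*Normalization.* Extend each solution by $w(t)=e^tw(0)$ for $t<0$, and put $g_j=\nabla F_j(w_j)$ on all of $\mathbb R$. The class of losses is invariant under $F\mapsto F(c\,\cdot)/c^2$, so we may assume $\|g\|=1$. Then $\|w\|\le1/\alpha$, and so $w(0)\to0$.

The residual $e=\dot w+Ag$ vanishes for $t>0$, and $\|e\|=O(|w(0)|)\to0$. Since $|\dot g|\le L|\dot w|$ almost everywhere, both $w$ and $g$ are bounded in the Sobolev space $H^1(\mathbb R)$.

*The candidate.* Let $\hat f(\omega)=(2\pi)^{-1/2}\int f(t)e^{i\omega t}dt$, so that $A\hat g=i\omega\hat w+\hat e$. Define

$$X_{jk}=2\int_0^\infty\langle\hat g_j,\hat g_k\rangle\,d\omega,\qquad \beta_j=2\int_0^\infty\omega\,\langle\hat w_j,\hat g_j\rangle\,d\omega .$$

The matrix $X$ is Hermitian positive semidefinite. By Plancherel's theorem, $\operatorname{tr}X=1$ and

$$X_{jj}=\|g_j\|^2,\qquad (AXA^\top)_{jj}=\|(Ag)_j\|^2,\qquad (AX)_{jj}=i\beta_j+o(1).\tag{5}$$

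*The numbers $\beta_j$ are real.* Plancherel's theorem also gives

$$\operatorname{Im}\beta_j=\int_{\mathbb R}\langle\dot w_j,g_j\rangle\,dt=\int_{\mathbb R}\frac{d}{dt}F_j(w_j)\,dt=0,$$

because functions in $H^1(\mathbb R)$ vanish at infinity.

*They are nonnegative.* For real vector-valued $f,f'\in H^1(\mathbb R)$, write $\Delta_hf(t)=f(t+h)-f(t)$. Since $\int_0^\infty4\sin^2(\omega h/2)h^{-2}dh=\pi\omega$ for $\omega>0$,

$$[f,f']:=2\operatorname{Re}\int_0^\infty\omega\langle\hat f,\widehat{f'}\rangle\,d\omega=\frac1\pi\int_0^\infty\!\!\int_{\mathbb R}\frac{\langle\Delta_hf,\Delta_hf'\rangle}{h^2}\,dt\,dh .$$

Apply strong convexity and smoothness inside the last integral. This gives

$$\beta_j=[w_j,g_j]\ge\alpha[w_j,w_j]\ge\frac{\alpha}{L^2}[g_j,g_j]\ge0.\tag{6}$$

*Indices with small $\beta_j$.* By Cauchy–Schwarz,

$$\Big|\int\langle\dot f,f'\rangle\Big|\le[f,f]^{1/2}[f',f']^{1/2},\qquad [f,f]\le\|f\|\,\|\dot f\| .$$

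Combining these with (6) and the $H^1$ bounds yields

$$\|(Ag)_j\|^2=-\int\langle\dot w_j,(Ag)_j\rangle+o(1)\le O(\sqrt{\beta_j})+o(1),$$

$$\|g_j\|^2=-\int\langle(A^{-1}\dot w)_j,g_j\rangle+o(1)\le O(\sqrt{\beta_j})+o(1).$$

Pass to a subsequence along which the $n\times n$ matrices $X$ converge. By (5), each $\beta_j$ converges too. If its limit is positive, the first alternative of Definition 2 holds in the limit. If its limit is zero, the last two displays give the second alternative. The limit has trace one, so it is a resonance, a contradiction. □

### A.4 Proof of Theorem 1

Clearly (b) implies (a). If (a) holds, then $A$ is stable (take $H=I$), and it has no resonance by Lemma 2. It remains to prove that (c) implies (b).

*From the flow to the iteration.* The vector field in (4) vanishes at 0 and is $\ell$-Lipschitz, with $\ell=L\|A\|$. Iteration (1) is its Euler scheme. For $t\le\tau$ and $\gamma\le1$, the standard error bound gives $|w^{\lceil t/\gamma\rceil}-w(t)|\le C(\ell,\tau)\,\gamma\,|w^0|$.

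So it suffices to find $\tau=\tau(A,\alpha,L)$ with the following property:

> (Q) Every solution of (4) satisfies $|w(t)|\le|w(0)|/4$ for some $t\le\tau$.

Indeed, for small $\gamma$ the iteration then halves the norm within $\lceil\tau/\gamma\rceil$ steps. In between, the norm grows by a factor of at most $e^{\ell(\tau+1)}$. This gives (2).

*Square-integrability implies (Q).* Suppose that, for some tuple of losses, all solutions are square-integrable. Since $\frac d{dt}|w|^2\le2\ell|w|^2$, Lemma 3 gives $|w(t')|^2\le C_1|w(t)|^2$ for all $t\le t'$, where $C_1=1+2\ell C_0$.

Take $t'=\tau$ and integrate over $t\in[0,\tau]$. This gives $\tau|w(\tau)|^2\le C_0C_1|w(0)|^2$. With $\tau=16C_0C_1$, we obtain $|w(\tau)|\le|w(0)|/4$.

*Homotopy.* For $\theta\in[0,1]$, the losses $F^\theta_j=\theta F_j+(1-\theta)\frac\alpha2|\cdot|^2$ are $\alpha$-strongly convex and $L$-smooth. At $\theta=0$, all solutions are square-integrable because $A$ is stable.

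Suppose this holds at some $\theta$. The vector fields at $\theta$ and $\theta'$ differ by at most $2\ell|\theta-\theta'||w|$. By Grönwall's inequality, their solutions from the same starting point differ at time $\tau$ by at most $2\ell\tau e^{2\ell\tau}|\theta-\theta'||w(0)|$.

If $|\theta-\theta'|\le e^{-2\ell\tau}/(8\ell\tau)$, the flow at $\theta'$ therefore halves every norm in time $\tau$. All its solutions are then square-integrable. The allowed increment does not depend on $\theta$, so finitely many steps reach $\theta=1$. This proves (Q). □

### A.5 Proof of Theorem 2

*Sufficiency.* If $PA+A^\top P\succ0$, then $\sum_jP_{jj}\operatorname{Re}\langle(Az)_j,z_j\rangle>0$ for all $z\ne0$, and Lemma 1 applies.

*Necessity.* Suppose that $A$ is robustly $d$-safe but not diagonally stable. Let $P$ range over nonnegative diagonal matrices of trace one, and $X$ over real positive semidefinite matrices of trace one. By the minimax theorem,

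$$\min_X\max_j\,2(AX)_{jj}=\max_P\lambda_{\min}(PA+A^\top P)\le0 .$$

Factoring an optimal $X$, we get real vectors $z_j$, not all zero, with $\langle(Az)_j,z_j\rangle\le0$ for all $j$.

Subtract a small multiple of $I$ from $A$, and then add a much smaller generic perturbation. The resulting matrix $A'$ is $d$-safe and has no zero entry. Moreover, every $y_j=(A'z)_j$ is nonzero, and $\langle y_j,z_j\rangle<0$ whenever $z_j\ne0$.

Replace each zero $z_j$ by $-\delta y_j$. The corresponding product becomes $-\delta|y_j|^2+O(\delta^2)$, so all $n$ products are negative for small $\delta>0$. Adding a small multiple of $I$ to the Gram matrix of these vectors gives a real $X_1\succ0$ with

$$(A'X_1)_{jj}<0\quad\text{for all }j.\tag{7}$$

Since $A'$ is 1-safe, $\operatorname{tr}(A'D)>0$ for every positive diagonal $D$. Hence $A'_{jj}\ge0$, and so $A'_{jj}>0$. We can therefore add a positive diagonal matrix to $X_1$ and obtain $X_2\succ0$ with $(A'X_2)_{jj}=0$ for all $j$.

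Apply Gordan's alternative to the map $Y\mapsto((A'Y)_{jj})_j$ on real skew-symmetric matrices. One of two cases holds.

1. Some $Y$ has $(A'Y)_{jj}>0$ for all $j$. Then $X_2+i\eta Y$ is a resonance of $A'$ for small $\eta>0$. This contradicts Lemma 2.
2. Some nonzero diagonal $Q\succeq0$ has $\operatorname{tr}(QA'Y)=0$ for all $Y$. Then $QA'$ is symmetric. As $A'$ has no zero entry, $Q\succ0$. The matrix $QA'$ is similar to the stable matrix $A'Q$, so it is positive definite. Hence $\operatorname{tr}(QA'X_1)>0$, which contradicts (7).

*The rate.* Let $\Phi(w)=\sum_jP_{jj}(F_j(w_j)-\inf F_j)$, and let $g$ be the tuple of true gradients at $w^t$. By smoothness and independence,

$$\mathbb E[\Phi(w^{t+1})\mid w^t]\le\Phi(w^t)-\gamma\lambda|g|^2+\frac{L\gamma^2}2\Big(\|A^\top PA\|\,|g|^2+s^2\operatorname{tr}(A^\top PA)\Big).$$

The total coefficient of $|g|^2$ is at most $-\gamma\lambda/2$. Taking expectations and summing over $t$ gives the bound. □

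### A.6 Proof of Lemma 4

(a) Let $z=(a,b)$. Since $Kz=0$, we have $A_0z=(b,-a)$. Also $b_l=iM_la_l$ and $-a_l=iM_l^{-1}b_l$.

Put $\tilde z=(z,-z,0)$, with zeros on the auxiliary peers. Its main entries sum to zero, so the term $2J$ contributes nothing. Hence $(A(V)\tilde z)_j=i\tilde M_j\tilde z_j$ for every peer $j$, with real symmetric $\tilde M_j\succ0$. On the auxiliary peers, we take $\tilde M_j=I$.

Set $H_j=\tilde M_j^{-1}$ and $x_j=\tilde M_j\tilde z_j$. Then $A(V)Hx=ix$ with $x\ne0$, so $A(V)$ is not $d$-safe.

(b) We check the hypothesis of Lemma 1. Suppose $\operatorname{Re}\langle(A(V)z)_j,z_j\rangle\le0$ for all $j$. Summing over the auxiliary peers and using $B\succ0$ shows that $z$ vanishes on them.

Write the main part as $z=(z',z'')$. The numbers $c_j=\operatorname{Re}\langle(A_1z)_j,z_j\rangle$ are all nonpositive. Since $S$ is skew-symmetric,

$$\sum_jc_j=|Kz'|^2+|Kz''|^2+2\Big|\sum_jz_j\Big|^2 .$$

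So every $c_j$ vanishes, and so do the three terms on the right. Thus $z',z''\in V\otimes\mathbb C^d$ and $A_1z=(Sz',Sz'')$. In each half, $c_j=0$ now says that $\operatorname{Re}\langle a_l,b_l\rangle=0$ for all $l$. By assumption, both halves are zero. □

### A.7 Proof of Lemma 5

For each equation $r$, form a chain $y_{r,0},\dots,y_{r,9}$. Its ends are $y_{r,0}=u_r(\xi)$ and $y_{r,9}=v_r(\xi)$, and its eight inner terms are new unknowns. Define $q=9m$ pairs by

$$a_{r,l}=y_{r,l}+y_{r,l-1},\qquad b_{r,l}=y_{r,l}-y_{r,l-1}\qquad(1\le l\le9).$$

Let $V$ be the set of all $(a,b)$ obtained from real scalar values of the unknowns, and let $A=A(V)$. Then $V\otimes\mathbb C^d$ is obtained from values in $\mathbb C^d\cong\mathbb R^{2d}$.

*Suppose the system has no nonzero solution.* We have

$$\operatorname{Re}\langle a_{r,l},b_{r,l}\rangle=|y_{r,l}|^2-|y_{r,l-1}|^2 .$$

If all these numbers vanish, the norm is constant along each chain. Then $\xi$ solves the system, so $\xi=0$, and every chain is zero. Lemma 4(b) applies.

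*Suppose $\xi\ne0$ is a solution.* Fix $r$, and let $u=u_r(\xi)$ and $v=v_r(\xi)$ in $\mathbb C^d$. Since $|u|=|v|$, three unitary maps carry $u$ to $v$:

1. A diagonal unitary replaces the entries of $u$ by their moduli.
2. A real reflection, or the identity, maps this vector to the vector of moduli of $v$.
3. A diagonal unitary restores the phases of $v$.

Each map has the form $O\operatorname{diag}(e^{i\theta_k})O^\top$, with $O$ real orthogonal and $\theta_k\in(0,2\pi]$. It is thus the cube of $O\operatorname{diag}(e^{i\varphi_k})O^\top$, where $\varphi_k=\theta_k/3\in(0,\pi)$.

Use the resulting nine factors as the steps of the chain. The identity $e^{i\varphi}-1=i\tan(\varphi/2)(e^{i\varphi}+1)$ gives

$$b_{r,l}=i\,O\operatorname{diag}\big(\tan(\varphi_k/2)\big)O^\top a_{r,l},$$

and the real symmetric matrix here is positive definite. Since $\xi\ne0$, some chain is nonzero, so $(a,b)\ne0$. Lemma 4(a) applies. □

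### A.8 Proof of Theorem 3

*Membership.* A matrix $A$ fails to be $d$-safe exactly when there exist $\varepsilon>0$, real $d\times d$ matrices $C_j$, a complex vector $x\ne0$ and a number $\lambda$ with $\operatorname{Re}\lambda\le0$, such that $AHx=\lambda x$ for $H_j=\varepsilon I+C_jC_j^\top$. This is an existential sentence of polynomial size.

*Hardness.* Take an ETR-INV instance with $N$ variables and equations in total. Let $n=676N^2$ and $d=d(n)$, so that $d\le N$. We build a norm system, writing $u\perp v$ for the equation $|u+v|=|u-v|$.

- Introduce unknowns $f_1,\dots,f_{2d}$. Require $|f_k|=|f_1|$ for all $k$, and $f_k\perp f_l$ for $k<l$.
- For each variable $x$, introduce unknowns $\xi_x,\xi_x'$ with $|\xi_x|=|f_1|$ and $|\xi'_x|=|f_1|$. Write $[x]=\frac54f_1+\frac38(\xi_x+\xi_x')$, and require $[x]\perp f_k$ for all $k\ge2$.
- Encode $x=1$ by $|[x]-f_1|=0$, and $x+y=z$ by $|[x]+[y]-[z]|=0$.
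- Encode $xy=1$ by $|[x]+[y]|=|[x]-[y]+2f_2|$.

Each unknown appears alone on one side of some equation, so this is a norm system.

Consider a nonzero solution in $\mathbb R^{2d}$. All unknowns have the same norm, which we scale to 1. The $f_k$ then form an orthonormal basis. Hence $[x]=xf_1$ for a real number $x$ with $|x-\frac54|\le\frac34$, that is, $x\in[\frac12,2]$. The last type of equation reads $(x+y)^2=(x-y)^2+4$, which is $xy=1$. So these numbers solve the instance.

Conversely, take a solution of the instance and an orthonormal basis $(f_k)$. Write $x=\frac54+\frac34\cos\theta$, and set $\xi_x,\xi'_x=\cos\theta\,f_1\pm\sin\theta\,f_2$. This is a nonzero solution of the norm system.

The number of equations is $m\le2d^2+d+(2d+1)N\le6N^2$, so $108m+2\le n$. Lemma 5 gives a P3 matrix that is not $d$-safe if the instance is solvable, and is robustly $d$-safe otherwise. This proves both hardness claims. The choice $d(n)=1$ gives the statement on D-stability. □

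### A.9 Proof of Theorem 4

Require $2d+1$ unknown vectors to have equal norms and to be pairwise orthogonal. This norm system has at most $(2d+1)(d+1)\le6d^2$ equations. It has a nonzero solution in $\mathbb R^{2d+2}$, but none in $\mathbb R^{2d}$. Since $n\ge648d^2+2$, Lemma 5 applies. □

### A.10 Proof of Theorem 5

*A sign system.* Take a formula with three literals per clause. Introduce a real unknown $e$, and a real unknown $x$ for each variable. A literal stands for $x$ or $-x$. With $\operatorname{sgn}0=0$, require for each variable that

$$\operatorname{sgn}(x-e)=\operatorname{sgn}(-x-e),\qquad\operatorname{sgn}(x-0.9e)=\operatorname{sgn}(x+0.9e).$$

For each clause with literals $l_1,l_2,l_3$, require $\operatorname{sgn}(l_1+l_2+l_3+2e)=\operatorname{sgn}(e)$.

If $e=0$, all unknowns vanish. Otherwise we scale to $e=1$. The variable conditions then say $0.9<|x|<1$. Given this, a clause condition holds exactly when one of its literals is positive. So the system has a nonzero solution if and only if the formula is satisfiable.

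Write the conditions as $\operatorname{sgn}u_r(\xi)=\operatorname{sgn}v_r(\xi)$. For each $r$, add an unknown $y_r$ and form the two pairs $(u_r(\xi),y_r)$ and $(v_r(\xi),y_r)$. Let $V$ be the subspace swept out by these pairs, and let $A=A(V)$ with $n=12q+2$.

*Satisfiable formulas.* Take a nonzero real solution $\xi$ and put $y_r=iu_r(\xi)$. Every pair has $b=iMa$ for some $M>0$, and not all pairs vanish. By Lemma 4(a), $A$ is not 1-safe.

*Unsatisfiable formulas.* Consider (4) with scalar $\alpha$-strongly convex, $L$-smooth losses. We first show that every solution tends to 0.

Since $B\succ0$, the total loss of the auxiliary peers decays exponentially, and so do their gradients. Let $\Phi=\sum_jF_j(w_j)/(\mu R_{jj})$, summed over the main peers, and let $g$ now denote their gradients. For some $C,c>0$,

$$\dot\Phi\le-g^\top A_1g+Ce^{-ct}\sqrt\Phi,\qquad g^\top A_1g\ge0 .$$

Hence $\Phi$ is bounded and converges, and the solution is bounded. Its limit set is invariant. On that set, the auxiliary models vanish and $\Phi$ is constant.

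Along any solution in the limit set, we therefore have $g^\top A_1g=0$. As in A.6, both halves of $g$ lie in $V$, and $A_1$ acts on each half as $S$. Fix one half, and at each time represent it by $(\xi,y)$. In each pair $(a,b)$, the first peer moves at a positive multiple of $-b$, and the second at a positive multiple of $a$.

The two second peers attached to condition $r$ have the same gradient $y_r$ at all times. Their positions are thus related by an increasing bi-Lipschitz map, so their velocities have the same sign. This says that $\operatorname{sgn}u_r(\xi)=\operatorname{sgn}v_r(\xi)$.

The formula is unsatisfiable, so $\xi=0$ at all times. The first peers then stay at their minimizers. Their velocities vanish, which gives $y=0$. The limit set is therefore $\{0\}$.

*Uniformity.* Consider the tuples of derivatives $F_j'$ that vanish at 0 and have slopes in $[\alpha,L]$. By the Arzelà–Ascoli theorem, they form a compact set under locally uniform convergence. Solutions of (4) depend continuously on the tuple and on the starting point.

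Every solution with $|w(0)|=1$ eventually has $|w(t)|<1/4$, which is an open condition. By compactness, this happens before a common time $\tau$. The rescaling $F\mapsto F(c\,\cdot)/c^2$ extends the conclusion to all starting points. This is property (Q) of A.4, so $A$ is universally 1-safe. □
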